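# Sample and memory costs of detecting a weak incoherent signal behind a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many copies of a quantum state are needed to detect an incoherent signal of weight $\theta$ when the noise is unknown, except that its nonzero eigenvalues exceed $\theta$ by a gap $g$. With unlimited quantum memory, we determine the sample complexity up to constants. With one stored copy, we show that $O(1/g^2\theta)$ copies suffice at constant error, which removes the Rayleigh curse from the best previous protocol. For weak signals, $\theta\le g$, we prove that this is optimal in large dimension. We also find the trade-off for $k$ stored copies up to powers of $\log k$. The lower bound covers all adaptive protocols, including those whose memory stays coherent throughout the experiment.

*Introduction.*—A faint planet, a stochastic background in an interferometer and a rare quantum jump each add a small admixture to a quantum state. A known foreground can be projected out [1,2]. For an unknown foreground, weak Schur sampling (WSS) [3] and density matrix exponentiation (DME) with quantum signal processing (QSP) [4] have been proposed. Gardner et al. [5] cast these proposals as hypothesis tests and bounded their sample complexity.

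We consider their spectral gap problem. Given $M$ copies of a state $\rho$ on $\mathbb C^d$, we must decide between

$$
H_0:\rho=\rho_n,\qquad H_1:\rho=(1-\theta)\rho_n+\theta\rho_s. \tag{1}
$$

The noise $\rho_n$ and signal $\rho_s$ have orthogonal supports, and every nonzero eigenvalue of $\rho_n$ is at least $\lambda$. Their ranks and eigenvectors are unknown. We assume $0<\theta<\lambda\le1/8$ and write $g=\lambda-\theta$. Ref. [5] uses a gap $\Lambda$ defined by $\lambda=(\theta+\Lambda)/(1-\theta)$, so $g\ge\Lambda$.

The WSS bounds of Ref. [5] grow quadratically with the rank. They avoid the Rayleigh curse, meaning $M\sim\theta^{-2}$, only when $\Lambda^2\gg\theta$. Its constant-memory bound is at least of order $\theta^{-2}$ for every gap. The performance of WSS and the role of limited memory were left open.

In this work, we address both questions (see Table I). We first fix the memory model, then give protocols for unlimited and bounded memory, and finally prove a memory lower bound.

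| Memory | Ref. [5] | This work |
|---|---|---|
| Unlimited | $O\left(\frac{r^2L}{\min(\theta,\Lambda)^2}\right)$ | $\Theta\left(\frac1{g^2}+\frac L\theta+\frac{\theta L}{g^2}\right)$ |
| Unlimited, $\Lambda^2\gg\theta$ | $O\left(\frac{r^2L}{\theta}\right)$ | $\Theta\left(\frac L\theta\right)$ |
| One stored copy | $O\left(\frac{L\log^2(1/\delta)}{\Lambda^2\varepsilon\theta}\right)$, $\varepsilon,\delta\ll\theta$ | $O\left(\frac L{g^2\theta}\right)$, optimal if $\theta\le g$ |
| $k\le1/\theta$ stored copies, $\theta\le g$ | Not treated | $\tilde\Theta\left(\frac L\theta+\frac L{kg^2\theta}\right)$ |

**Table I.** Sample complexity of spectral gap testing. Here $r$ is the rank, $L=\log(1/\beta)$ for type 2 error $\beta$, and $\tilde\Theta$ hides only powers of $\log(2k)$.

*Hypothesis testing.*—We require worst-case type 1 error at most $\alpha$ and type 2 error at most $\beta$, where $0<\beta\le\alpha\le1/4$. Logarithms are natural and asymptotic constants are universal. By data processing, the two states presented to a successful test have relative entropy

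$$
D\ge(1-\alpha)L-\log2\ge L/4. \tag{2}
$$

Copies arrive one at a time. A protocol applies an arbitrary finite-outcome instrument to the new copy and its quantum memory $Q$, chosen using all earlier outcomes. Classical memory is free, and $Q$ need never be reset.

Let $M_k$ be the least $M$ for which the test can be performed in every dimension with $\dim Q\le Cd^k$, where $C$ is independent of $d$. Thus $k$ counts stored copies, and the "two-copy memory" of Ref. [5] is $k=1$. Let $M_\infty$ be the same quantity without a memory limit.

*Spectral gap testing.*—We begin with unlimited memory.

**Proposition 1.** We have

$$
M_\infty=\Theta\!\left(\frac1{g^2}+\frac L\theta+\frac{\theta L}{g^2}\right). \tag{3}
$$

This is attained by performing WSS and thresholding the shortest nonempty row of the Young diagram.

All proofs are given in the Appendix. For $g\ge\theta$, the cost $1/g^2$ of resolving the noise is added to the known-noise cost $L/\theta$. The gap is essential: without it, rank testing needs nearly $r^2/\theta$ copies [6–8]. The scale $1/g^2$ is suggested by the row estimates of O'Donnell and Wright [9]. A related waiting time appears in the antisymmetrisation protocol of Bene Watts et al. [10].

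*Constant memory.*—We now store only a few copies.

**Proposition 2.** For $1\le k\le1/\theta$,

$$
M_k=O\!\left(\frac L\theta+\frac{L\log^2(2k)}{kg^2\theta}\right). \tag{4}
$$

The protocol uses $k$ qudits and $O(k\log(1/g))$ ancilla qubits.

The primitive is phase estimation by DME [11]. Ref. [5] filters every candidate copy to accuracy $\varepsilon\ll\theta$. We instead filter to constant accuracy and retest only while a candidate looks promising, as in Wald's sequential test [12]. A DME error under $H_0$ merely replaces noise by noise, so false alarms decay exponentially under retesting. The factor $1/k$ arises because one stream of copies can drive all $k$ registers.

*Limits of finite memory.*—We next show that Eq. (4) is nearly optimal. Ref. [5] shows that symmetry reduces an unrestricted test to WSS. We prove a counterpart that preserves the memory size.

A *permutation protocol with $k$ registers* has a finite-dimensional ancilla and keeps at most $k$ copies between steps. Its Kraus operators have the form $\sum_\pi A_\pi\otimes P_\pi$. Here $A_\pi$ acts on the ancilla, and $P_\pi$ permutes the stored copies and the new one. Depending on the outcome, it then discards some qudits. The same protocol makes sense in every dimension.

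**Proposition 3.** Consider two hypotheses that depend only on the nonzero eigenvalues of $\rho$. Suppose that, for infinitely many $d$, they can be distinguished with errors $\alpha,\beta$ using $M$ copies and $\dim Q=o(d^{k+1})$. Then a permutation protocol with $k$ registers distinguishes them in every dimension with the same $M,\alpha,\beta$.

Permutation protocols obey an exact chain rule for relative entropy, which gives the following bound.

**Proposition 4.** For every $k\ge1$,

$$
M_k\ge\frac{\lfloor1/\lambda\rfloor^2L}{16k\theta(3+\log k)}. \tag{5}
$$

The bound also holds if $\dim Q=o(d^{k+1})$ is allowed.

If $\theta\le g$, then $\lambda\le2g$. Propositions 1, 2 and 4 therefore give our main result:

$$
M_1=\Theta\!\left(\frac L{g^2\theta}\right),\qquad
M_k=\tilde\Theta\!\left(\frac L\theta+\frac L{kg^2\theta}\right)\quad(1\le k\le1/\theta). \tag{6}
$$

For example, take $\theta=g^2$ and constant errors. Then $M_\infty=\Theta(1/\theta)$, but attaining this requires $k\log(2k)=\Omega(1/\theta)$. The memory must hold all the copies, up to a logarithmic factor. This is consistent with WSS in $O(\log M)$ memory [13], which concerns fixed $d$.

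Earlier memory lower bounds treat memories smaller than one copy [14–16] or memories that are reset after a fixed number of copies [17]. Recent work treats persistent memory for estimating many observables [18] and memory thresholds for testing with constantly many copies [19]. To our knowledge, none of these gives Proposition 3 or the trade-off in Eq. (6).

*Applications.*—The exoplanet, Lindblad and noise spectroscopy problems of Ref. [5] are modelled by Eq. (1), with $\theta$ the reduced signal. Within that model, one stored photon or probe already gives an acquisition time linear in $1/\theta$ at fixed gap. Further registers give a nearly proportional speed-up until $k$ is about $\min(1/\theta,1/g^2)$.

*Conclusions.*—We have determined the sample complexity of spectral gap testing with unlimited memory, and its dependence on memory for weak signals. Several limitations remain. The bounds in Eq. (6) differ by a factor $\log^3(2k)$, and Eqs. (4) and (5) do not match for $g\ll\theta$. The proof of Eq. (5) uses a signal of high rank, and gives no explicit dimension beyond which the bound applies.

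## Appendix

We prove the four propositions, followed by an estimate used in the last of them.

### Proof of Proposition 1

*Upper bound.* Perform WSS on a Poisson number of copies with mean $\tau$, aborting if that number exceeds $2\tau$. The diagram $\nu$ is distributed as the Robinson–Schensted–Knuth shape of a random word [6]. Its letters arrive during $[0,\tau]$ as independent Poisson processes whose rates are the eigenvalues of $\rho$. The alphabet may be ordered arbitrarily.

By Greene's theorem [20], the total length of the first $j$ rows is the largest size of a union of $j$ weakly increasing subsequences. The same holds for columns and strictly decreasing subsequences.

Suppose that the letters $1,\dots,r$ have rates at least $p$. We claim that the word contains $j$ disjoint subsequences $r,r-1,\dots,1$, except with probability at most

$$
\exp\!\left[-\left(\sqrt{p\tau}-\sqrt j-\sqrt r\right)_+^2\right]. \tag{7}
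$$

Thin each process to rate $p$ and build the subsequences greedily. This is the passage of $j$ customers through $r$ exponential servers in series. The completion time is therefore $1/p$ times the last-passage time of a $j\times r$ array of independent unit exponentials [21]. That last-passage time has the law of $\|X\|^2$, where $X$ is a $j\times r$ matrix of independent standard complex Gaussians [22]. Equation (7) follows from $\Pr(\|X\|>\sqrt j+\sqrt r+u)\le e^{-u^2}$ [23].

Set

$$
\tau=C\left(\frac{1+\lambda L}{g^2}+\frac L\theta\right),\qquad
h=\frac{\sqrt{\lambda\tau}-\sqrt{\theta\tau}}2,\qquad
j=\left\lceil(\sqrt{\theta\tau}+h)^2\right\rceil.
$$

Since $h\ge g\sqrt{\tau/\lambda}/4$, a large constant $C$ gives $h\ge1+\lambda^{-1/2}+\sqrt{2L}$ and an abort probability at most $\beta^2$. Declare a signal if some nonempty row is shorter than $j$.

Let $r\le1/\lambda$ be the noise rank. Under $H_0$, there are at most $r$ rows. Since $\sqrt{\lambda\tau}-\sqrt j\ge h-1$, Eq. (7) gives $\nu_r\ge j$ except with probability $\beta^2$.

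Under $H_1$, order the signal letters below the noise letters. Each of the following events fails with probability at most $\beta^2$.

- All $r$ noise letters appear in decreasing order during $[0,\tau/2]$. This is Eq. (7) for one subsequence with $p=\lambda/2$, because $\sqrt{\lambda\tau}/2\ge h$.
- A signal letter appears during $[\tau/2,\tau]$. The failure probability is $e^{-\theta\tau/2}$.
- Fewer than $j$ signal letters appear in total. The Poisson Chernoff bound gives failure probability at most $e^{-(\sqrt j-\sqrt{\theta\tau})^2}\le e^{-h^2}$.

The first two events imply $\nu_{r+1}\ge1$. The noise letters form $r$ constant subsequences, so the third implies $\nu_{r+1}<j$. Both errors are thus at most $4\beta^2\le\beta$. Finally, $\lambda/g^2\le2\theta/g^2+2/\theta$, so $\tau$ has the order claimed in Eq. (3).

*Lower bound.* The two states in Eq. (1) have relative entropy $-\log(1-\theta)\le2\theta$. Commuting states with spectra $(1-\lambda,\lambda)$ and $(1-\theta,\theta)$ have relative entropy at most $2g^2/\theta$. Equation (2) then gives the terms $L/\theta$ and $\theta L/g^2$.

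For the last term, we use the quantum Ingster–Suslina method [24]. Let $\Pi$ be a projector of rank $r=\lfloor1/(2\lambda)\rfloor\ge4$. Take a unit vector $e$ orthogonal to its range and a Haar-random unit vector $u$ in its range. With $g'=gr/(r-1)$, define

$$
\sigma=\lambda\Pi+(1-r\lambda)|e\rangle\langle e|,\qquad
\rho_u=\sigma+g'(\Pi/r-|u\rangle\langle u|).
$$

These satisfy $H_0$ and $H_1$, respectively, and each $\rho_u$ commutes with $\sigma$. For an independent $u'$, let $z=|\langle u|u'\rangle|^2$. The Cauchy–Schwarz inequality and $\mathbb Ez^i\le i!/r^i$ give

$$
1+\left\|\mathbb E\rho_u^{\otimes M}-\sigma^{\otimes M}\right\|_1^2
\le\mathbb E\left(1+\frac{g'^2(z-1/r)}\lambda\right)^M
\le\mathbb Ee^{Mg'^2z/\lambda}\le\frac1{1-x},
$$

provided that $x=Mg'^2/(r\lambda)<1$. A successful test needs the trace norm to be at least $1$, so $x\ge1/2$. Since $x\le5Mg^2$, we obtain $M\ge1/(10g^2)$. ∎

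### Proof of Proposition 2

*One stage.* Attach to a register a clock with $N=\lceil C/g\rceil$ levels and number operator $c$, prepared in the uniform superposition. For each of $n$ fresh copies, apply $\exp(ic\otimes\mathrm{SWAP}/n)$ to the clock, register and copy. Measure the clock in the Fourier basis to obtain a phase in $(-\pi,\pi]$. The stage *passes* if the phase is at most $\theta+g/2$.

Each interaction agrees to first order with $\exp(ic\otimes\rho/n)$, and both second-order remainders have trace norm at most $2(N/n)^2$. The stage is therefore within trace distance $2N^2/n$ of ideal phase estimation, on any input. For large $C$, the ideal stage leaves an eigenvector unchanged and estimates its eigenvalue to within $g/2$ with probability at least $0.95$.

*One register.* Put $\ell=\lceil\log_2(2k)\rceil$. Let stage $j$ use a fresh clock and

$$
n_j=\lceil40N^2(\ell+j)^2/\ell\rceil
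$$

copies. The trace distance errors then sum to at most $1/20$. The register *survives* as long as its failures have never outnumbered its passes.

Under $H_0$, the register always lies in the support of $\rho_n$. Each stage thus passes with probability at most $0.1$, conditional on any history. Hence

$$
\Pr(\text{survive }j\text{ stages})\le\mathbb E\,3^{\text{passes}-\text{failures}}\le0.6^j. \tag{8}
$$

Under $H_1$, suppose that the register starts in a signal eigenvector, whose eigenvalue is at most $\theta$. The ideal random walk reaches $-1$ with probability at most $1/19$. The real register therefore survives all stages with probability at least $1-1/19-1/20>3/4$.

*Sharing the stream.* Load $k$ registers with fresh copies. Run the stages on all of them, including those already eliminated. Each arriving copy meets registers $1,\dots,k$ in order and is then discarded.

We claim that each register has the same marginal statistics as if it were alone. Gates involving different registers and different copies commute. We may therefore process the whole stream with register 1, then with register 2, and so on. After its clocks are traced out, the first process is a mixture of unitaries generated by swaps. These fix every tensor power of $\rho$. The stream reaching register 2 thus consists of independent copies of $\rho$, and the claim follows by induction.

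*The test.* Choose $J$ with $0.6^J\le\theta/100$. A batch ends when all registers are eliminated, or raises an alarm when one survives $J$ stages.

Under $H_0$, the alarm probability is at most $k\theta/100$. By Eq. (8), the expected number of copies in a batch is at most

$$
b=k+\sum_{j\ge1}n_j\min(1,k\,0.6^{j-1})=O(k+\ell^2/g^2).
$$

Under $H_1$, regard each register as starting in a random eigenvector. Let $E_i$ be the event that register $i$ starts in the signal and survives $J$ stages. Then $\Pr(E_i)\ge3\theta/4$, and $\Pr(E_i\cap E_{i'})\le\theta^2$ for $i\ne i'$. By inclusion–exclusion, the alarm probability is at least $3k\theta/4-k^2\theta^2/2\ge k\theta/4$.

Run $B=\lceil10/(k\theta)\rceil$ batches. Stop and declare a signal if an alarm occurs or more than $10Bb$ copies are requested. By Markov's inequality, the type 1 error is at most $0.11+0.1$. The type 2 error is at most $e^{-2.5}$. A majority vote over $O(L)$ repetitions reduces both below $\beta$ and uses $O(LBb)$ copies. ∎

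### Proof of Proposition 3

The idea is to construct, in the limit $d\to\infty$, commuting projectors that say which copies the memory still holds.

*The limiting spaces.* Refine the instruments so that each outcome has a single Kraus operator $K_{y|x}:Q\otimes\mathbb C^d\to Q$. The memory may be taken to start in a pure state $q$. Let $X_t$ be the set of records after $t$ copies. Write $\mathcal G=(\mathbb C^d)^{\otimes M}$, and let $\mathcal G_{>t}$ be its last $M-t$ factors.

For a target space $\mathcal V$, consider families $Z=(Z_x)_{x\in X_t}$ of operators $Z_x:\mathcal G\to\mathcal V$, with

$$
\|Z\|^2=d^{-M}\sum_x\operatorname{Tr}Z_x^\dagger Z_x.
$$

Take the Hilbert space ultraproduct over $d$ along a fixed free ultrafilter [25]. Its vectors are bounded sequences modulo sequences whose norm has limit zero. Uniformly bounded sequences of operators act on it. Call this space $\mathcal K_t$ when $\mathcal V=Q\otimes\mathcal G_{>t}$. We use the following objects.

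- Permutations act unitarily by $U_\pi Z=ZP_\pi^{-1}$.
- Step $t$ defines an isometry $W_t:\mathcal K_{t-1}\to\mathcal K_t$ by $(W_tZ)_{xy}=(K_{y|x}\otimes I)Z_x$. It commutes with permutations.
- The final acceptance effect acts on $\mathcal K_M$ by left multiplication. Call it $O_M$, and put $O_{t-1}=W_t^\dagger O_tW_t$. Each $O_t$ is again a left multiplication.
- The subspace $\mathcal F_t\subseteq\mathcal K_t$ consists of families of the form $Y_x\otimes I_{>t}$. The initial vector is $\xi=|q\rangle\otimes I\in\mathcal F_0$.

*The projectors.* For $S\subseteq\{1,\dots,M\}$ and any target, let $\mathcal A_S$ be the closed span of the sequences satisfying

$$
Z_x^\dagger Z_x\le I_S\otimes H_x,\qquad
\sup_d\,d^{-M}\sum_x\operatorname{Tr}(I_S\otimes H_x)<\infty \tag{9}
$$

for some $H_x\ge0$. Let $\Pi_S$ project onto $\mathcal A_S$, and write $\Pi_s=\Pi_{\{s\}}$. We need five properties.

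(a) *The projectors commute with uniformly bounded left multiplications, and $U_\pi\Pi_SU_\pi^\dagger=\Pi_{\pi(S)}$.* Left multiplications and their adjoints preserve Eq. (9), even between different targets. Permutations relabel $S$.

(b) *The $\Pi_s$ commute, their product over $S$ is $\Pi_S$, and they preserve $\mathcal F_t$.* Suppose that the target contains the qudits $S$. Let $\mathcal T_S$ be the Haar average over conjugation by unitaries on those qudits, which is an orthogonal projector. Operator convexity gives $(\mathcal T_SZ)^\dagger(\mathcal T_SZ)\le\mathcal T_S(Z^\dagger Z)$, so

$$
\mathcal T_S\mathcal A_{\{s\}}\subseteq\mathcal A_{S\cup\{s\}}\subseteq\mathcal A_{\{s\}}.
$$

Thus $\mathcal T_S$ commutes with $\Pi_s$. Taking $S=\{t+1,\dots,M\}$ shows that $\Pi_s$ preserves $\mathcal F_t$.

A sequence satisfying Eq. (9) factors as $Z_x=B_xY_x$. Here $B_x$ is a contraction, and $Y_x=(I_S\otimes H_x)^{1/2}$ has target $\mathcal G$. Since $\mathcal T_SY=Y$, property (a) gives

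$$
\Pi_sZ=B\,\mathcal T_S\Pi_sY\in\mathcal A_{S\cup\{s\}}.
$$

As $\mathcal A_{S\cup\{s\}}\subseteq\mathcal A_S\cap\mathcal A_{\{s\}}$, it follows that $\Pi_s\Pi_S=\Pi_{S\cup\{s\}}$.

(c) *On $\mathcal K_t$, $\Pi_S=0$ whenever $|S|>k+M-t$.* Each $Z_x$ has rank at most $d^{M-t}\dim Q$. Equation (9) therefore gives

$$
\operatorname{Tr}Z_x^\dagger Z_x\le d^{M-t-|S|}(\dim Q)\operatorname{Tr}(I_S\otimes H_x),
$$

and the prefactor tends to zero.

(d) *$W_t$ maps $\ker\Pi_s$ into $\ker\Pi_s$.* We have $(W_t^\dagger Z)_x^\dagger(W_t^\dagger Z)_x\le\sum_yZ_{xy}^\dagger Z_{xy}$. Hence $W_t^\dagger$ maps $\mathcal A_{\{s\}}$ into $\mathcal A_{\{s\}}$, and we take orthogonal complements.

(e) *The spaces $U_{(s\,t)}\mathcal F_{t-1}$, for $s\le t$, are mutually orthogonal.* Here $(t\,t)$ is the identity. If a permutation $\pi$ of $\{1,\dots,t\}$ moves $t$, its partial trace over qudit $t$ is a unitary. For $Y,Z$ of the form defining $\mathcal F_{t-1}$, this gives $|\langle Y,U_\pi Z\rangle|\le\|Y\|\|Z\|/d$.

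Call copy $s$ *live* when $\Pi_s=1$. On $\mathcal F_t$, all future copies are live. By (b) and (c), at most $k$ past copies are live.

*The protocol.* Use $\mathcal K_t$ as the ancilla, starting in $\xi$. Before step $t$, the ancilla lies in $\mathcal F_{t-1}$, and the stored qudits are exactly the live past copies $S$. Put $S^+=S\cup\{t\}$ and $\Gamma_\pi=U_\pi\otimes P_\pi$. Step $t$ has three parts.

1. Apply $|S^+|^{-1/2}\sum_{s\in S^+}\Gamma_{(s\,t)}$, which is an isometry by (e).
2. Apply $W_t$, which returns the ancilla to $\mathcal F_t$.
3. Measure the set $S'$ of live past copies, and discard the other qudits.

By (a)–(d), $S'\subseteq S^+$ and $|S'|\le k$. At the end, measure $O_M$. Only finitely many ancilla operators are applied to $\xi$, so a finite-dimensional ancilla suffices. This is a permutation protocol with $k$ registers.

*Its acceptance probability.* Purify the input, and let $\Psi$ be the unnormalised vector on one measurement branch. Let $F$ be the set of future copies and $O$ the current effect. By induction, $\Gamma_\pi\Psi=\Psi$ for $\pi\in\mathrm{Sym}(S)$. Assign to the branch the value

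$$
\frac1{|S|!}\sum_{\pi\in\mathrm{Sym}(S\cup F)}\langle\Psi|O\Gamma_\pi|\Psi\rangle. \tag{10}
$$

Part 1 moves $t$ from $F$ to $S$. It preserves Eq. (10), since $O$ commutes with permutations and the sum over $\pi$ absorbs the transpositions. Part 2 preserves Eq. (10) by the definition of $O_t$.

For part 3, write $\Psi=\sum_{S'}\Psi_{S'}$. Since $O$ commutes with the $\Pi_s$, the term $\langle\Psi|O\Gamma_\pi|\Psi_{S'}\rangle$ vanishes unless $\pi$ maps $S^+\setminus S'$ into $S^+$. Such permutations form $|S^+|!/|S'|!$ cosets $\gamma\,\mathrm{Sym}(S'\cup F)$ with $\gamma\in\mathrm{Sym}(S^+)$. Since $\Gamma_\gamma\Psi=\Psi$, each coset contributes

$$
\sum_{\pi'\in\mathrm{Sym}(S'\cup F)}\langle\Psi_{S'}|O\Gamma_{\pi'}|\Psi_{S'}\rangle.
$$

The value of the branch is therefore the sum of the values of its children.

At the end, Eq. (10) equals $\langle\Psi|O_M|\Psi\rangle$. The total acceptance probability is thus the initial value,

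$$
\sum_\pi\left(\lim_d d^{-M}\operatorname{Tr}[O^{(d)}P_\pi^{-1}]\right)\operatorname{Tr}[P_\pi\rho^{\otimes M}], \tag{11}
$$

where $O^{(d)}$ is the acceptance effect of the original protocol on $\mathcal G$.

Finally, embed any fixed $\rho$ in $\mathbb C^d$. Schur–Weyl duality and $d^{-M}\operatorname{Tr}[P_\pi^{-1}P_\sigma]=\delta_{\pi\sigma}+O(1/d)$ give

$$
\int(U\rho U^\dagger)^{\otimes M}dU=d^{-M}\sum_\pi\left(\operatorname{Tr}[P_\pi\rho^{\otimes M}]+O(1/d)\right)P_\pi^{-1}.
$$

Equation (11) is therefore the limit of the original acceptance probabilities, averaged over the unitary orbit of $\rho$. Both error guarantees carry over. ∎

### Proof of Proposition 4

By Proposition 3, it suffices to consider a permutation protocol with $k$ registers. We run it in a large dimension $n$.

*The ensembles.* Let $r=\lfloor1/\lambda\rfloor$, $n_2=\lfloor\theta n\rfloor$ and $n_1=n-n_2$. Fix a projector $E$ of rank $n_1$.

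- Under $H_0$, take $\rho=\Pi/r$, with $\Pi$ a Haar-random rank-$r$ projector on $\mathbb C^n$.
- Under $H_1$, take $\rho=(1-\theta)\Pi/r+\theta(I-E)/n_2$, with $\Pi$ Haar-random of rank $r$ inside the range of $E$.

Let $\omega_h$ be the state of the record, ancilla and stored copies, averaged over ensemble $h\in\{0,1\}$. Let $\omega_h'$ also include the next copy $f$. Only the arrival of a copy can increase the relative entropy, and we now compute that increase.

*The chain rule.* Fix a record with stored set $S$, where $m=|S|\le k$. Given $\rho$, the state is a linear combination of terms

$$
A\otimes P_\pi(\rho^{e_1}\otimes\cdots\otimes\rho^{e_m}),\qquad e_i\ge1,
$$

whose coefficients are polynomials in the traces of powers of $\rho$. Indeed, this form is preserved by adding a copy, multiplying by permutations and taking partial traces.

Within each ensemble those traces are constant, and $\rho^e=C_h^{e-1}\rho$, where $C_0=I/r$ and $C_1=(1-\theta)E/r+\theta(I-E)/n_2$. The state is therefore $a_h\rho^{\otimes m}$ for a nonrandom operator $a_h$. This operator belongs to the algebra generated by ancilla operators, permutations of $S$ and, for $h=1$, the projectors $E$ on individual stored copies.

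The hook-content formula gives, for a Haar-random rank-$r$ projector in dimension $n$,

$$
\mathbb E(\Pi/r)^{\otimes m}=\prod_{u=1}^m\frac{r+X_u}{r(n+X_u)},\qquad X_u=\sum_{i<u}P_{(i\,u)}. \tag{12}
$$

For $T\subseteq S$, define $J_T=\sum_{s\in T}P_{(s\,f)}$. Let $E_T$ apply $E$ to the copies $T\cup\{f\}$ and $I-E$ to the copies $S\setminus T$. Equation (12) implies $\omega_h'=(\omega_h\otimes I)R_h$, where

$$
R_0=\frac{r+J_S}{r(n+J_S)},\qquad
R_1=\frac\theta{n_2}(I-E)_f+(1-\theta)\sum_{T\subseteq S}E_T\frac{r+J_T}{r(n_1+J_T)}.
$$

Each $R_h$ commutes with the corresponding algebra, and hence with $\omega_h\otimes I$.

The support of $\omega_0'$ is spanned by vectors whose qudits all lie in a common $r$-dimensional subspace. On such vectors $r+J_T\ge1$ for every $T$, so the support lies in the positive spectral subspaces of $R_0$ and $R_1$. By induction, the relative entropies are finite and

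$$
D(\omega_0'\|\omega_1')=D(\omega_0\|\omega_1)+\operatorname{Tr}[\omega_0'(\log R_0-\log R_1)]. \tag{13}
$$

Here the logarithms are taken on those subspaces, and the trace includes the sum over records.

*The increment.* Let $n\to\infty$ with the other parameters fixed. Up to $o(1)$ in operator norm on the positive subspaces,

$$
\log(nR_0)=\log(1+J_S/r),\qquad
\log(nR_1)=\sum_TE_T\log(1+J_T/r).
$$

Both $\omega_0'$ and $J_T$ are invariant under collective unitaries, so $E_T$ may be replaced by its Haar average. Equation (12), with rank $n_1$, shows that this average is $(1-\theta)^{|T|+1}\theta^{m-|T|}I+o(1)$.

Let $\varphi(T)$ be the expectation of $\log(1+J_T/r)$ under $H_0$, conditional on the record. The increment in Eq. (13) is then the average over records of

$$
\theta\varphi(S)+(1-\theta)\,\mathbb E_T[\varphi(S)-\varphi(T)]+o(1), \tag{14}
$$

where $T$ omits each element of $S$ independently with probability $\theta$.

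Given $\Pi$, the new copy is maximally mixed on an $r$-dimensional space and independent of the stored ones. The next subsection shows that deleting a uniformly random element from any nonempty subset of $S$ lowers $\varphi$ on average by at most

$$
\Delta=(6+2\log k)/r^2.
$$

Since $\varphi(\emptyset)=0$, we have $\varphi(S)\le k\Delta$. We may generate $T$ by successive uniform deletions, whose expected number is at most $k\theta$. Equation (14) is therefore at most $2k\theta\Delta+o(1)$.

Summing over the $M$ copies and using Eq. (2) gives $L/4\le2Mk\theta\Delta$, which is Eq. (5). ∎

### Deleting one stored copy

Let $S=\{1,\dots,m\}$ be in any state $\sigma$ on $(\mathbb C^r)^{\otimes m}$, and let $f=m+1$ be maximally mixed and independent. We show that

$$
\Delta_m:=\frac1m\sum_{s\in S}[\varphi(S)-\varphi(S\setminus\{s\})]\le\frac{6+2\log m}{r^2}. \tag{15}
$$

The left side is linear in $\sigma$ and invariant under permutations and collective unitaries. We may therefore take $\sigma$ to be maximally mixed on the isotypic subspace of one diagram $\nu$ with at most $r$ rows, and take $s=m$.

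The content of a box is its column index minus its row index. Label the removable boxes of $\nu$ by their contents $y$, and the addable boxes by their contents $c$. With $\dim$ denoting the number of standard tableaux, define the probability distributions

$$
\mu^-(y)=\frac{\dim(\nu-y)}{\dim\nu},\qquad
\mu^+(c)=\frac{\dim(\nu+c)}{(m+1)\dim\nu}.
$$

We use Kerov's identities [27]:

$$
\sum_c\mu^+(c)c=0,\qquad\sum_c\mu^+(c)c^2=m,\qquad\sum_c\frac{\mu^+(c)}{c-y}=0. \tag{16}
$$

The state $\sigma\otimes I/r$ is diagonal in Young's basis. By the hook-content formula, the commuting operators $X_m$ and $X_{m+1}=J_S$ take the values $y$ and $c$ with probability $\mu^-(y)\mu^+(c)(r+c)/r$.

In Young's orthogonal form [26], $P_{(m\,f)}$ has diagonal entry $1/(c-y)$, and its off-diagonal entry exchanges $c$ and $y$. Hence, in such a basis vector, $J_{S\setminus\{m\}}=P_{(m\,f)}X_mP_{(m\,f)}$ takes the value $y$ with probability $(c-y)^{-2}$, and the value $c$ otherwise.

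Put $a=r+c\ge0$ and $b=r+y\ge1$. Using the last identity in Eq. (16), we obtain

$$
\Delta_m=\frac1r\sum_{y,c}\mu^-(y)\mu^+(c)\frac{a\log(a/b)}{(a-b)^2}
=\frac1r\sum_{y,c}\mu^-(y)\mu^+(c)G(a,b),
$$

where Taylor's formula gives

$$
G(a,b)=\frac{a\log(a/b)-a+b}{(a-b)^2}=\int_0^1\frac{(1-u)\,du}{(1-u)b+ua}.
$$

We have $b\ge\max(1,r-m+1)\ge r/m$. For $a\ge r/2$, it follows that

$$
G(a,b)\le\frac2r\int_0^1\frac{du}{(1-u)/m+u}\le\frac{2(1+\log m)}r.
$$

For $a<r/2$, we use $G(a,b)\le1/b$. By Eq. (16) and Chebyshev's inequality, this case has $\mu^+$-probability at most $4m/r^2$.

It remains to average $1/b$. Let $V_\nu$ be the irreducible representation of $U(r)$ labelled by $\nu$. Each $V_{\nu-y}$ occurs in $V_\nu\otimes(\mathbb C^r)^*$, so the hook-content formula gives

$$
\sum_y\frac{\mu^-(y)}{r+y}=\sum_y\frac{\dim V_{\nu-y}}{m\dim V_\nu}\le\frac rm.
$$

Combining the two cases yields $\Delta_m\le[2(1+\log m)+4]/r^2$, which is Eq. (15). ∎
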